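\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\EML}{EML}
\DeclareMathOperator{\dist}{dist}

\title{EML Trees Are Universal with a Bounded Number of Reads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trees of parametrized EML (Exp-Minus-Log) atoms were recently shown to be universal approximators in $W^{k,\infty}$. A tree cannot reuse a value, and the known approximants read their input more and more often as the error decreases. We ask how many reads are necessary. We show that a bounded number suffices, with no loss in the order of size or in the rate. In dimension $d$, the least number of reads is exactly $2d$ for $L^p$, $p<\infty$. For $W^{k,\infty}$ with $k\ge3$, it is $\frac1k\binom{d+k}{k}$ up to a factor $O(\min\{d,k\}^3)$. For uniform approximation $O(d^2)$ reads suffice, and a topological argument shows that $\Omega(d\log^2d)$ are necessary, and $\Omega(d^2/\log^2d)$ at logarithmic branching depth. The last two bounds hold for arbitrary continuous gates. Thus Kolmogorov's superposition has nearly the fewest possible leaves among formulas of logarithmic depth, even if only approximation is required.
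\end{abstract}

\section{Introduction}

Approximation theory usually measures a compositional model by the number of operations it performs. For a formula there is a second natural cost, the number of times the variables appear in it. A network may compute a feature once and use it everywhere, whereas a formula must recompute it from the variables at each use. Counting appearances measures how much branching a formula needs, regardless of the univariate processing done along its branches.

We study this cost for compositions of the function
\begin{equation}\label{eq:eml}
\EML(u,v)=e^u-\ln v,
\end{equation}
which Odrzywo{\l}ek \cite{eml} showed to generate the elementary functions, given the constant $1$ and complex intermediate values. Germany, Abdo and Bakarji \cite{GAB} gave each atom six real parameters. They proved that trees with $O(N^d)$ such atoms approximate a function in $W^{s,\infty}$ with $W^{k,\infty}$ error $O(N^{k-s}\ln^kN)$. To pass to the closed cube, they count the used appearances of the variables in their tree and find $2N^d\big(d\binom{d+s-1}{s-1}+12d\big)$ of them. We call these appearances \emph{reads}. Must their number grow with the accuracy? If not, how many reads does a universal EML tree need?

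The closest classical result is Kolmogorov's theorem \cite{Kol}, which represents every continuous function by a formula with $d(2d+1)$ leaves. Its univariate functions are irregular, and it gives no control of derivatives. Li, Yang and Zhang \cite{LYZ} recently obtained networks of fixed size that are universal in Sobolev norms. Their networks reuse values, have specially designed activations, and have width exponential in $d$. On the negative side, a single term $\psi(\sum_i\varphi_i(x_i))$ is not universal \cite{Arn,Buck}, and a linear lower bound on the size of universal networks is given in \cite{MMY}. Functions computed by smooth trees satisfy differential equations \cite{FFJK,Ost,SMS}. Communication arguments give further obstructions when the gates are smooth \cite{Abe} or have prescribed moduli of continuity \cite{AA}. We know of no earlier superlinear lower bound on the number of leaves for arbitrary continuous gates.

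Our contributions are the following.
\begin{itemize}
\item We recover the order of size and the rate of \cite{GAB}, without the logarithmic factor, with $O(1)$ reads in place of $\Theta(N^d)$ (Theorem~\ref{thm:rate}).
\item We find the least number of reads exactly in $L^p$ and in dimension one. In $W^{k,\infty}$, $k\ge3$, we find it up to a factor that is bounded when either $d$ or $k$ is fixed (Theorem~\ref{thm:reads}).
\item We prove that uniform approximation requires superlinearly many reads, and nearly quadratically many at logarithmic branching depth, whichever continuous gates are used (Theorem~\ref{thm:uniform}).
\end{itemize}

\section{Universal Approximation with Few Reads}

Let $K=[0,1]^d$. As in \cite{GAB}, an \emph{atom} is a function
\[
\EML_\theta(u,v)=a\,e^{bu+c}+a'\ln(b'v+c'),\qquad \theta=(a,b,c,a',b',c')\in\R^6 .
\]
An \emph{EML tree} is a finite binary tree with atoms at its internal nodes and variables at its leaves, in which every argument of a logarithm is positive on $K$. The first input of an atom is \emph{unused} if $ab=0$, and the second if $a'b'=0$. A \emph{read} is a leaf whose path to the root passes through used inputs only.

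Consider a tree with $R\ge1$ reads. Delete the unused inputs, absorb the constant subtrees, and compose consecutive univariate maps. What remains is the \emph{skeleton}, a binary tree with $R$ leaves whose internal nodes are additions. Each of its $2R-1$ edges, the output edge included, carries a smooth strictly monotone function of one variable. The \emph{branching depth} of the tree is the depth of its skeleton.

EML trees are smooth, so their $W^{k,\infty}$ limits lie in $C^k(K)$. This leads to the following definition.

\begin{defi}
For $d\ge1$ and $k\ge0$, let $\rho(d,k)$ be the least $R$ such that every $f\in C^k(K)$ is a limit in $W^{k,\infty}(K)$ of EML trees with at most $R$ reads.
\end{defi}

Our lower bounds for the uniform norm hold in a much larger model.

\begin{defi}
A \emph{continuous formula} is a finite binary tree with a variable at each leaf and a continuous function $K\to\R$ at each node. The function at a leaf depends only on its variable. The value at an internal node is a function of the values at its two children. The formula computes the function at its root.
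\end{defi}

The skeleton of an EML tree is a continuous formula, whose leaves are the reads of the tree.

\subsection{Statement of the Theorems}

\begin{thm}[Approximation with boundedly many reads]\label{thm:rate}
For $d,s\in\N$ there is a constant $C=C(d,s)$ with the following property. For every $f\in W^{s,\infty}(K)$ and $N\in\N$, there is an EML tree $T$ with at most $C$ reads and at most $CN^d$ atoms such that
\[
\|f-T\|_{W^{k,\infty}(K)}\le C\,\|f\|_{W^{s,\infty}(K)}\,N^{k-s}\qquad\text{for all }0\le k<s .
\]
\end{thm}

\begin{thm}[The number of reads]\label{thm:reads}
Let $d\ge1$.
\begin{enumerate}[label=(\alph*)]
\item For $1\le p<\infty$, EML trees with at most $R$ reads are dense in $L^p(K)$ if and only if $R\ge2d$. Moreover, $\rho(1,k)=2$ for every $k\ge0$.
\item For every $k\ge3$,
\[
\frac1{2k}\binom{d+k}{k}\;\le\;\rho(d,k)\;\le\;\frac{60\min\{d,k\}^3}{k}\binom{d+k}{k}.
\]
\item We have $\rho(d,0)\le6d(d+1)$, using trees of branching depth $O(\ln(d+1))$. Also $\rho(d,1)\le10d(d+1)$ and $d^2/8\le\rho(d,2)\le28d^3$.
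\end{enumerate}
\end{thm}

\begin{thm}[Lower bounds in the uniform norm]\label{thm:uniform}
There are absolute constants $c,d_0>0$ such that for every $d\ge d_0$ there is a continuous function $f_d:K\to[-1,1]$ with the following property. If a continuous formula $T$ with $R$ leaves and depth $\Delta$ satisfies $\|f_d-T\|_{L^\infty(K)}<1$, then
\[
R\ge c\,d\ln^2d\qquad\text{and}\qquad R\,\Delta\ge c\,\frac{d^2}{\ln d}.
\]
\end{thm}

In other words, a formula that violates either bound approximates $f_d$ no better than the zero function does.

\subsection{Outline of the Proofs}

The constructions are developed in Appendices~\ref{app:blocks}--\ref{app:unity}, and the three theorems are proved in Appendices~\ref{app:rate}--\ref{app:uniform}.

A tree with one read is a chain of exponentials, logarithms and affine maps. Chains are monotone, and they approximate every smooth increasing function together with its derivatives. Related uniform approximation results are known for networks of width one \cite{Cai} and for flows \cite{LLS}. Consequently, applying a monotone function costs no reads, and applying an arbitrary one doubles their number.

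Following Kolmogorov \cite{Kol}, we use shifted grids of disjoint cells and label the cells of a grid by a sum of $d$ staircases. Our \emph{lookup block} then moves one number along a single branch. The large part of this number is the label, and the small part is a partial sum of a polynomial. One increasing map can multiply the small part by a positive factor that depends on the label. In this way the polynomials of all cells share the same reads. Gluing $d+1$ grids with a partition of unity gives Theorem~\ref{thm:rate}. Taylor polynomials on shifted grids are also the basis of \cite{LYZ}.

The lower bound in Theorem~\ref{thm:reads}(b) is the count of Taylor coefficients that goes back to Hilbert and Ostrowski \cite{Ost}. The work lies in matching it. For fixed $k$, a polynomial of degree $k$ on each of $d+1$ grids costs about $d^{k+1}$ reads, which is a factor $d$ too many. We therefore split the terms of degree $k$ into about $d^{k-1}$ groups and give each group just one grid of its own. At any point, at most $d$ of these grids fail. The remainder may be large, but at each point its derivatives of order $k$ are approximately described by $O(kd^2)$ parameters. For $k\ge3$ we can afford to correct such a remainder on $d+1$ finer grids.

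The lookup block interpolates arbitrary data on its cells with $2d$ reads, so Theorem~\ref{thm:uniform} has to exploit the behavior between the cells. We adapt two arguments from Boolean complexity and replace their counting steps by coincidence theorems from topology. For the bound on $R\Delta$, we use a function and a random restriction modeled on Andreev's \cite{And}. We treat small subtrees as simultaneous messages, as in \cite{BGKL}, and apply the Borsuk--Ulam theorem. For the bound on $R$, we distribute the formula among about $\ln d$ parties, each of which misses one block of variables, and test it on a generalized inner product. This scheme is due to Chandra, Furst and Lipton \cite{CFL} and Babai, Nisan and Szegedy \cite{BNS}; see also \cite{BV}. In place of their Ramsey and discrepancy estimates we use the \"Ozaydin--Volovikov theorem.

\subsection{Corollary and Remarks}

\begin{cor}\label{cor}
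\begin{enumerate}[label=(\roman*)]
\item For fixed $d$, $\rho(d,k)=\Theta(k^{d-1})$ as $k\to\infty$. For fixed $k\ge3$, $\rho(d,k)=\Theta(d^k)$ as $d\to\infty$.
\item $\rho(d,0)$ and $\rho(d,1)$ are both $\Omega(d\ln^2d)$ and $O(d^2)$.
\item Fix a sufficiently large constant $A$. The least number of reads for which EML trees of branching depth at most $A\ln d$ are dense in $C(K)$ is $\Omega(d^2/\ln^2d)$ and $O(d^2)$. The same holds for the leaves of continuous formulas of that depth.
\end{enumerate}
\end{cor}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:reads}(b). Polynomials are dense in $C(K)$, so $\rho(d,0)\le\rho(d,1)$. Parts (ii) and (iii) then follow from Theorems~\ref{thm:reads}(c) and~\ref{thm:uniform}.
\end{proof}

\begin{rem}
With balanced sums, Kolmogorov's superposition is a continuous formula of depth $O(\ln d)$. By (iii), its $d(2d+1)$ leaves are optimal at that depth up to a factor $O(\ln^2d)$. Theorem~\ref{thm:uniform} also covers the softplus and absolute value variants of the atom proposed in \cite{GAB}.
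\end{rem}

\begin{rem}
The numbers $\rho(d,k)$ do not change if we use the original function \eqref{eq:eml} over the reals, allow leaves equal to $1$, and count the variable leaves. Indeed, the identities $e^u=\EML(u,1)$, $\ln v=\EML(1,e^{\EML(1,v)})$ and $u-v=\EML(\ln u,e^v)$ of \cite{eml} use each argument once. For a large constant $C$ and a rational $\lambda>0$, so do
\[
u+v=C-((C-u)-v),\qquad -u=(C-u)-C,\qquad \lambda u=e^{\ln\lambda+\ln(u+C)}-\lambda C .
\]
Hence every tree with rational parameters can be rewritten without new reads. Any other tree is a $C^k$ limit of such trees, obtained by perturbing its nonzero parameters.
\end{rem}

\section{Discussion}

The branching that an EML tree needs is determined by the dimension and the norm, and does not depend on the accuracy. Greater accuracy can be obtained entirely by lengthening univariate chains. Our constructions use limits in which parameters become large. We make no claim about their numerical conditioning or about finding them by training.

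Some gaps remain. We have not determined the order of $\rho(d,k)$ in $d$ for $k\le2$. For $k=0$, Theorem~\ref{thm:uniform} shows that a construction with $d^{2-\varepsilon}$ reads would need branching depth $\Omega(d^\varepsilon/\ln d)$, and we do not know whether one exists. We also do not know whether the factor $\min\{d,k\}^3$ in Theorem~\ref{thm:reads}(b) can be replaced by a constant.

\begin{thebibliography}{99}\small
\bibitem{Abe} H. Abelson. Lower bounds on information transfer in distributed computations. \emph{J. ACM} 27:384--392, 1980.
\bibitem{AA} F. M. Ablayev and S. G. Ablaeva. Superposition problem of continuous functions. A communication approach. \emph{Uch. Zap. Kazan. Gos. Univ. Ser. Fiz.-Mat. Nauki} 150(1):5--18, 2008.
\bibitem{And} A. E. Andreev. On a method for obtaining more than quadratic effective lower bounds for the complexity of $\pi$-schemes. \emph{Moscow Univ. Math. Bull.} 42(1):63--66, 1987.
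\bibitem{Arn} V. I. Arnold. On the representability of a function of two variables in the form $\chi[\phi(x)+\psi(y)]$. \emph{Uspekhi Mat. Nauk} 12(2):119--121, 1957.
\bibitem{BGKL} L. Babai, A. G\'al, P. G. Kimmel, and S. V. Lokam. Communication complexity of simultaneous messages. \emph{SIAM J. Comput.} 33:137--166, 2003.
\bibitem{BNS} L. Babai, N. Nisan, and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. \emph{J. Comput. System Sci.} 45:204--232, 1992.
\bibitem{BV} P. Beame and E. Vee. Time-space tradeoffs, multiparty communication complexity, and nearest-neighbor problems. In \emph{STOC}, 2002.
\bibitem{Buck} R. C. Buck. Nomographic functions are nowhere dense. \emph{Proc. Amer. Math. Soc.} 85:195--199, 1982.
\bibitem{Cai} Y. Cai. Achieve the minimum width of neural networks for universal approximation. arXiv:2209.11395, 2022.
\bibitem{CFL} A. K. Chandra, M. L. Furst, and R. J. Lipton. Multi-party protocols. In \emph{STOC}, 1983.
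\bibitem{FFJK} R. Farhoodi, K. Filom, I. S. Jones, and K. P. Kording. On functions computed on trees. arXiv:1904.02309, 2019.
\bibitem{GAB} J. Germany, E. Abdo, and J. Bakarji. EML trees are universal approximators. arXiv:2606.23179, 2026.
\bibitem{Kol} A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR} 114:953--956, 1957.
\bibitem{LYZ} B. Li, H. Yang, and S. Zhang. Sobolev approximation by fixed-size neural networks with arbitrary accuracy. arXiv:2606.16975, 2026.
\bibitem{LLS} Q. Li, T. Lin, and Z. Shen. Deep learning via dynamical systems: an approximation perspective. \emph{J. Eur. Math. Soc.} 25:1671--1709, 2023.
\bibitem{MMY} A. Maiti, M. Michelle, and H. Yang. Optimal neural network approximation for high-dimensional continuous functions. arXiv:2409.02363, 2024.
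\bibitem{eml} A. Odrzywo{\l}ek. The exp-log functions from a single binary operator. arXiv:2603.21852, 2026.
\bibitem{Ost} A. Ostrowski. \"Uber Dirichletsche Reihen und algebraische Differentialgleichungen. \emph{Math. Z.} 8:241--298, 1920.
\bibitem{Oza} M. \"Ozaydin. Equivariant maps for the symmetric group. Preprint, University of Wisconsin--Madison, 1987.
\bibitem{SMS} M. E. Samadi, Y. M\"uller, and A. Schuppert. Smooth Kolmogorov Arnold networks enabling structural knowledge representation. arXiv:2405.11318, 2024.
\bibitem{Vol} A. Yu. Volovikov. On a topological generalization of the Tverberg theorem. \emph{Math. Notes} 59:324--326, 1996.
\end{thebibliography}

\appendix

\section{Notation and Useful Lemmas}\label{app:notation}

We use multi-index notation, and write $[n]=\{1,\dots,n\}$ and $v_+=\max\{v,0\}$. The norm of $W^{k,\infty}(K)$ and of $C^k(K)$ is $\max_{|\alpha|\le k}\|D^\alpha f\|_{L^\infty(K)}$. Polynomials are dense in $C^k(K)$. The \emph{$k$-jet} of a function at a point is the list of its derivatives of order at most $k$ there.

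We need two known results from topology.

\begin{lem}[Borsuk--Ulam]\label{lem:BU}
If $m<n$, every continuous map $S^{n-1}\to\R^m$ takes the same value at some pair of antipodal points.
\end{lem}

For a finite group $G$, the join $G^{*n}$ is the simplicial complex of formal sums $\lambda_1g^1\oplus\dots\oplus\lambda_ng^n$ with $g^j\in G$, $\lambda_j\ge0$ and $\sum_j\lambda_j=1$, where $g^j$ is ignored if $\lambda_j=0$. The group acts on all the $g^j$ simultaneously.

\begin{lem}[\"Ozaydin \cite{Oza}, Volovikov \cite{Vol}]\label{lem:OV}
Let $G\cong(\Z/2\Z)^j$, $j\ge1$, act linearly on a real vector space $V$ with no nonzero vector fixed by all of $G$. If $\dim V<n$, every continuous equivariant map $G^{*n}\to V$ has a zero.
\end{lem}

\section{Required Building Blocks}\label{app:blocks}

\subsection{Exact operations}

Let $u,v$ be EML trees. Each of $e^u$, $\lambda u+\mu$ and $u+v$ is an EML tree that uses its arguments once and has $O(1)$ further atoms. If $u,v>0$, the same holds for $\ln u$, $u^\lambda$, $uv$ and $u/v$. Indeed, $e^{\lambda u+\mu}$ and $\ln(u+C)$ are single atoms, and for large $C$,
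\[
\lambda u+\mu=\ln e^{\lambda u+\mu},\qquad u+v=e^{\ln(u+C)}+\ln e^{v-C}.
\]
The second identity is from \cite{GAB}. Powers, products and quotients are obtained by taking logarithms.

\subsection{Chains}

A \emph{chain} is a finite composition of affine maps, $\exp$ and $\ln$. Applying a chain to a tree adds no reads.

\begin{lem}[Smooth increasing functions]\label{lem:chain}
Let $\varphi$ be smooth with $\varphi'>0$ on a compact interval $I$. For every $k$, the function $\varphi$ is a limit of chains in $C^k(I)$.
\end{lem}

\begin{proof}
Extend $\varphi$ to a smooth increasing diffeomorphism of $\R$. The maps $\varphi_\tau=(1-\tau)\,\mathrm{id}+\tau\varphi$, $0\le\tau\le1$, are diffeomorphisms. They satisfy $\partial_\tau\varphi_\tau=v(\tau,\varphi_\tau)$ with the smooth field $v(\tau,\cdot)=(\varphi-\mathrm{id})\circ\varphi_\tau^{-1}$. By the chain rule, the $k$-jet $Y(\tau)\in\R^{k+1}$ of $\varphi_\tau$ at a point $t\in I$ solves a smooth system $Y'=V(\tau,Y)$ that does not depend on $t$. Let $\Gamma$ be a compact box containing all these solutions in its interior, and let $I'$ be its projection to the first coordinate.

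Fix $\eta>0$. Approximating $e^tv(\tau,t)$ by a polynomial in $(\tau,e^{-t})$, we find
\[
p(\tau,t)=\sum_{j=1}^np_j(\tau)e^{-jt}\qquad\text{with}\qquad\|p-v\|_{C^k([0,1]\times I')}\le\eta .
\]
For small $|\lambda|$, the chain
\[
E_{j,\lambda}(t)=\tfrac1j\ln(e^{jt}+j\lambda)
\]
equals $t+\lambda e^{-jt}+O(\lambda^2)$ on any given compact interval, and this expansion may be differentiated in $t$. For a large integer $L$, let $E^\tau$ be the composition of the chains $E_{j,p_j(\tau)/L}$ over $j\in[n]$. Then $E^\tau(t)=t+p(\tau,t)/L+O_p(L^{-2})$ in $C^k(I')$, uniformly in $\tau$.

The chain rule is linear in the outer function. Hence composing with $E^\tau$ on the left changes a jet $Y\in\Gamma$ into
\[
Y+V(\tau,Y)/L+O(\eta/L)+O_p(L^{-2}),
\]
where the first implied constant does not depend on $p$. Applying $E^0,E^{1/L},\dots,E^{(L-1)/L}$ in turn is thus a perturbed Euler scheme for $Y'=V(\tau,Y)$. For small $\eta$ and large $L$, the discrete Gr\"onwall inequality shows that the iterates stay in $\Gamma$ and end within $O(\eta)+O_p(1/L)$ of $Y(1)$, uniformly in $t\in I$. Let $L\to\infty$ and then $\eta\to0$.
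\end{proof}

For Theorem~\ref{thm:rate} we need a version that controls the size. All piecewise linear functions below are continuous.

\begin{lem}[Piecewise linear functions]\label{lem:PL}
Let $\varphi:\R\to\R$ be nondecreasing and piecewise linear with $n$ breakpoints. There is a sequence of chains, each defined on $\R$ and with $O(n+1)$ atoms, that converges to $\varphi$ uniformly on compact sets. On compact sets without breakpoints, all derivatives converge uniformly as well.
\end{lem}

\begin{proof}
For $a>0$, let $\kappa_a(t)=t$ for $t\le0$ and $\kappa_a(t)=at$ for $t\ge0$. The chain $H_a(t)=\ln((1+e^t)^a-1)$ is defined on $\R$ and satisfies
\[
H_a(t)-t-\ln a=\ln\frac{(1+e^t)^a-1}{ae^t},\qquad H_a(t)-at=\ln\big((1+e^{-t})^a-e^{-at}\big).
\]
These two expressions decay exponentially, with all derivatives, as $t\to-\infty$ and $t\to+\infty$ respectively. Hence $H_a(Mt)/M\to\kappa_a(t)$ in the required sense as $M\to\infty$.

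After adding $\varepsilon t$ and using a diagonal sequence, we may assume that $\varphi$ is strictly increasing. Let $t_1<\dots<t_n$ be its breakpoints, and let $a_j$ be the ratio of its right and left slopes at $t_j$. Let $\psi_0$ be its leftmost affine piece, and put $\psi_j=\varphi(t_j)+\kappa_{a_j}(\psi_{j-1}-\varphi(t_j))$. Then $\psi_n=\varphi$, and the argument of $\kappa_{a_j}$ vanishes only at $t_j$. Replacing each $\kappa_{a_j}$ by its approximants proves the lemma.
\end{proof}

\subsection{Counting reads}

Fix $k\ge0$, and let $\cC_R$ be the closure in $C^k(K)$ of the EML trees with at most $R$ reads.

\begin{lem}\label{lem:calculus}
Let $u\in\cC_R$ and $v\in\cC_S$, and let $\varphi$ be $C^k$ on an open interval containing $u(K)$.
\begin{enumerate}[label=(\roman*)]
\item $u+v\in\cC_{R+S}$.
\item $\varphi\circ u\in\cC_{2R}$. If $\varphi$ is monotone, then $\varphi\circ u\in\cC_R$.
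\item If $u,v\ge0$, then $uv\in\cC_{R+S}$. If only $v\ge0$, then $uv\in\cC_{R+2S}$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) is clear. For (ii), recall that composition is jointly continuous in the $C^k$ norms on compact sets. Choose a compact interval $I$ in the domain of $\varphi$ with $u(K)$ in its interior. By mollification, which preserves monotonicity, we may assume that $\varphi$ is smooth on $I$. If it is nondecreasing, apply Lemma~\ref{lem:chain} to $\varphi(t)+\varepsilon t$ and let $\varepsilon\to0$. If it is nonincreasing, change its sign. In general, write $\varphi(t)=(\varphi(t)+Ct)-Ct$ with $C$ large.

For (iii), use $uv=\lim_{\varepsilon\downarrow0}\exp(\ln(u+\varepsilon)+\ln(v+\varepsilon))$ in the first case, and $uv=(u+C)v-Cv$ in the second.
\end{proof}

\section{Constructing Functions Cell by Cell}\label{app:lookup}

Fix a mesh $0<h\le1$ and a number of grids $n\ge1$. Set
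\[
\delta=\frac1{10n},\qquad \omega_q(t)=\dist\Big(\frac th-\frac qn,\,\Z\Big),\qquad q=0,\dots,n-1 .
\]
The \emph{cells} of grid $q$ are those components of $\{x\in\R^d:\omega_q(x_i)\ge\delta\text{ for all }i\}$ that meet $K$. They are $O(h^{-d})$ disjoint closed cubes of side less than $h$.

\begin{lem}[Lookup block]\label{lem:lookup}
Fix a grid and a finite, possibly empty, list of features $m_j\in\cC_{r_j}$, and put $r=\sum_jr_j$. For each cell $Q$, let real numbers $c_j(Q)$ and a smooth function $\Phi_Q:\R\to\R$ be given. Then there is $u\in\cC_{2d+4r}$ such that
\[
u=\Phi_Q\Big(\sum_jc_j(Q)\,m_j\Big)\quad\text{on }Q\cap K,\text{ for every cell }Q.
\]
\end{lem}

\begin{proof}
Replace each feature by the pair $m_j,-m_j$, and write each coefficient as a difference of positive numbers. We now have features $m_1,\dots,m_J$ of total cost $2r$, and all $c_j(Q)>0$. Put $c_0(Q)=1$.

The cells are the products of $d$ intervals from a list $I_0<\dots<I_{H-1}$. Let $\ell_0$ be smooth, nondecreasing, and equal to $j$ near $I_j$. The \emph{label} $\ell(x)=\sum_iH^{i-1}\ell_0(x_i)$ belongs to $\cC_d$. It equals an integer $\ell_Q$ on $Q$, and these integers are distinct.

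On $Q\cap K$, put $w_0=0$ and $w_j=c_j(Q)^{-1}\sum_{i=1}^jc_i(Q)m_i$. Then
\[
w_j=\gamma_j(Q)\,w_{j-1}+m_j,\qquad \gamma_j(Q)=c_{j-1}(Q)/c_j(Q)>0 .
\]
Choose $A$ larger than all the suprema of the $|w_j|$. Choose $M$ larger than $2A$ and than all the numbers $2A\gamma_j(Q)$. The intervals $M\ell_Q+[-A,A]$ are disjoint. For each $j$, the intervals $M\ell_Q+\gamma_j(Q)[-A,A]$ are also disjoint and come in the same order. Hence there are smooth increasing functions $\varphi_j$ and a smooth function $\Psi$ such that, for all $Q$ and $|t|\le A$,
\begin{equation}\label{eq:maps}
\varphi_j(M\ell_Q+t)=M\ell_Q+\gamma_j(Q)\,t,\qquad \Psi(M\ell_Q+t)=\Phi_Q(c_J(Q)\,t).
\end{equation}
Define
\begin{equation}\label{eq:lookup}
v_0=M\ell,\qquad v_j=\varphi_j(v_{j-1})+m_j,\qquad u=\Psi(v_J).
\end{equation}
By induction $v_j=M\ell_Q+w_j$ on $Q\cap K$, so $u$ has the required values. Lemma~\ref{lem:calculus} gives $v_J\in\cC_{d+2r}$ and $u\in\cC_{2d+4r}$.
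\end{proof}

Call a family $\cF$ of smooth functions \emph{$R$-selectable} if, for every grid and every choice of $F_Q\in\cF$, some $u\in\cC_R$ equals $F_Q$ on each $Q\cap K$. The sum of an $R$-selectable and an $S$-selectable family is $(R+S)$-selectable.

\begin{lem}[Selectable families]\label{lem:families}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The polynomials of degree at most $j$ are $\big(2d+4d\binom{d+j-1}{d}\big)$-selectable.
\item The polynomials of degree at most $k$ are $6d\binom{d+k-1}{k}$-selectable.
\item For $k\ge1$, the functions $c\exp\big(\sum_ip_i(x_i)\big)$, with $c\in\R$ and polynomials $p_i$ of degree at most $k$, are $6dk$-selectable.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Use the features $\prod_i(1+x_i)^{\alpha_i}$ with $1\le|\alpha|\le j$, and put the constant term into an affine $\Phi_Q$. Each feature is an exact tree with one read for each nonzero $\alpha_i$. For each $i$, there are $\binom{d+j-1}{d}$ such $\alpha$ with $\alpha_i\ne0$.

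(ii) The $k$-th powers of linear forms span the homogeneous polynomials of degree $k$. Choose a basis $(\xi_l\cdot x)^k$, $1\le l\le\binom{d+k-1}{k}$. Applying the surjective map $\partial_1^{k-j}$ shows that the $(\xi_l\cdot x)^j$ span the homogeneous polynomials of degree $j$, for every $j\le k$. So every polynomial of degree at most $k$ has the form $\sum_lp_l(\xi_l\cdot x)$. Each summand is $6d$-selectable, by Lemma~\ref{lem:lookup} with the single feature $\xi_l\cdot x$.

(iii) Use the $dk$ features $(1+x_i)^j$, $1\le j\le k$, and take $\Phi_Q$ to be a multiple of $\exp$. The cost is $2d+4dk\le6dk$.
\end{proof}

\section{The Partition of Unity}\label{app:unity}

With the grids of Appendix~\ref{app:lookup}, define
\begin{equation}\label{eq:chi}
\sigma(v)=\frac{v_+^{k+1}}{v_+^{k+1}+(1-v)_+^{k+1}},\qquad \chi_q(x)=\prod_{i=1}^d\sigma\Big(\frac{\omega_q(x_i)}{\delta}-2\Big).
\end{equation}
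A factor of $\chi_q$ equals $0$ where $\omega_q(x_i)\le2\delta$ and $1$ where $\omega_q(x_i)\ge3\delta$. In particular, it is constant near the breakpoints of $\omega_q$, and so it is $C^k$. By Lemma~\ref{lem:calculus}, $\chi_q\in\cC_{2d}$. Every point of $K$ in the support of $\chi_q$ is interior to a cell of grid $q$.

Call grid $q$ \emph{bad at $a\in K$} if $\omega_q(a_i)\le3\delta$ for some $i$. Otherwise $\chi_q=1$ near $a$. Since $6\delta<1/n$, each coordinate of $a$ makes at most one grid bad. Hence
\begin{equation}\label{eq:bad}
\text{at every point of }K,\text{ at most }d\text{ grids are bad.}
\end{equation}

In the rest of this appendix $n=d+1$, so that $\sum_q\chi_q\ge1$ on $K$. For functions $u_0,\dots,u_d$ and any constant $C$, put
\begin{equation}\label{eq:patch}
\cP(u)=\frac{\sum_q\chi_qu_q}{\sum_q\chi_q}=\frac{\sum_q\chi_q\,(u_q+C)}{\sum_q\chi_q}-C .
\end{equation}

\begin{lem}[Gluing]\label{lem:glue}
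If all $u_q\in\cC_R$, then $\cP(u)\in\cC_{(d+1)(R+4d)}$. Suppose also that $g\in C^k(K)$, and that for all $q$ and $|\alpha|\le k$ we have $|D^\alpha(g-u_q)|\le\eta h^{-|\alpha|}$ at the points of $K$ interior to a cell of grid $q$. Then
\[
\|g-\cP(u)\|_{W^{j,\infty}(K)}\le C(d,k)\,\eta\,h^{-j},\qquad0\le j\le k .
\]
\end{lem}

\begin{proof}
Take $C$ in \eqref{eq:patch} with all $u_q+C>0$. By Lemma~\ref{lem:calculus}, the numerator lies in $\cC_{(d+1)(R+2d)}$ and the reciprocal of the denominator lies in $\cC_{2d(d+1)}$. Both are positive, which gives the first claim.

The weights $\psi_q=\chi_q/\sum_{q'}\chi_{q'}$ sum to $1$ and satisfy $|D^\beta\psi_q|\le C(d,k)h^{-|\beta|}$ for $|\beta|\le k$. The Leibniz rule applied to $g-\cP(u)=\sum_q\psi_q(g-u_q)$ gives the second claim.
\end{proof}

\begin{lem}[Matching the highest derivatives]\label{lem:top}
Let $\cF$ be $R$-selectable and stable under adding polynomials of degree less than $k$. Let $g\in C^k(K)$ and $\varepsilon>0$. Suppose that for every $a\in K$ there is $F\in\cF$ with $|D^\alpha(g-F)(a)|<\varepsilon$ for all $|\alpha|=k$. Then $g$ is within $C(d,k)\,\varepsilon$ of $\cC_{(d+1)(R+4d)}$ in $C^k(K)$.
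\end{lem}

\begin{proof}
For each $F\in\cF$, the points $a$ that satisfy the stated inequalities form a relatively open subset of $K$. These sets cover $K$. By the Lebesgue number lemma, if $h$ is small, then every cell $Q$ has an $F_Q\in\cF$ satisfying the inequalities on all of $Q\cap K$. If $k\ge1$, add to $F_Q$ the Taylor polynomial of degree $k-1$ of $g-F_Q$ at a point of $Q\cap K$. Taylor's theorem gives $|D^\alpha(g-F_Q)|\le C(d,k)\,\varepsilon h^{k-|\alpha|}$ on $Q\cap K$ for $|\alpha|\le k$. Choose $u_q\in\cC_R$ equal to $F_Q$ on each cell $Q$ of grid $q$, and apply Lemma~\ref{lem:glue}.
\end{proof}

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

\begin{proof}
We may assume that $f\ne0$. We use the preceding appendices with smoothness order $s-1$, mesh $h=1/N$ and $d+1$ grids. All constants depend only on $d$ and $s$.

\medskip\noindent\textbf{Step 1. Local polynomials.}
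The derivatives of $f$ of order $s-1$ are Lipschitz on $K$. Hence the Taylor polynomial $F_Q$ of $f$ of degree $s-1$ at a point of $Q\cap K$ satisfies
\[
|D^\alpha(f-F_Q)|\le\eta h^{-|\alpha|}\quad\text{on }Q\cap K\text{ for }|\alpha|<s,\qquad\text{where }\eta=C\|f\|_{W^{s,\infty}(K)}h^s>0 .
\]

\medskip\noindent\textbf{Step 2. One tree for each grid.}
Apply the construction \eqref{eq:lookup} to the $F_Q$, with the features of Lemma~\ref{lem:families}(i). These features are $O(1)$ exact trees of size $O(1)$. The $\Phi_Q$ are affine, so the conditions \eqref{eq:maps} prescribe affine maps on $O(N^d)$ intervals. We may therefore choose $\ell_0$, the $\varphi_j$ and $\Psi$ piecewise linear with $O(N^d)$ breakpoints, instead of smooth. Because $\ell_0$ is constant near each $I_j$ and $\sup|w_j|<A$, their arguments stay away from the breakpoints when $x\in Q\cap K$.

Write $\Psi$ as an increasing piecewise linear function minus a linear one, and replace each monotone piecewise linear map by the chains of Lemma~\ref{lem:PL}. We obtain EML trees on $K$ with $O(1)$ reads and $O(N^d)$ atoms that converge to $F_Q$, with all derivatives, on each $Q\cap K$. For each grid $q$, fix one such tree $u_q$ with $|D^\alpha(f-u_q)|\le2\eta h^{-|\alpha|}$ on these sets for $|\alpha|<s$. Lemma~\ref{lem:glue} gives
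\begin{equation}\label{eq:rate}
\|f-\cP(u)\|_{W^{k,\infty}(K)}\le C\|f\|_{W^{s,\infty}(K)}N^{k-s},\qquad0\le k<s .
\end{equation}

\medskip\noindent\textbf{Step 3. Trees for the cutoffs.}
Near $[0,1]$, the function $\zeta=\omega_q/\delta-2$ is the difference of an increasing piecewise linear function with $O(N)$ breakpoints and a linear one. Lemma~\ref{lem:PL} gives trees $\zeta_\nu$ with two reads and $O(N)$ atoms that converge to $\zeta$ uniformly on $[0,1]$, and with all derivatives away from the breakpoints. At a breakpoint we have $\zeta=-2$ or $\zeta\ge3$, and $\sigma$ is constant near these values. Thus $\sigma\circ\zeta_\nu\to\sigma\circ\zeta$ in $C^{s-1}([0,1])$.

Next let $S_M(v)=\ln(1+e^{Mv})/M$. Then $S_M(v)^s-v_+^s=M^{-s}E(Mv)$, where $E(t)=S_1(t)^s-t_+^s$. The derivatives of $E$ of order less than $s$ are continuous and tend to $0$ at $\pm\infty$, so they are bounded. Hence $S_M^s\to v_+^s$ in $C^{s-1}$, and
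\[
\frac{S_M(v)^s}{S_M(v)^s+S_M(1-v)^s}\longrightarrow\sigma(v)\quad\text{in }C^{s-1}\text{ on compact sets.}
\]
The left side is a positive tree in $v$ with three reads and $O(1)$ atoms. Composing with $\zeta_\nu$ and multiplying over the coordinates, we see that $\chi_q$ is a $C^{s-1}(K)$ limit of positive trees with $O(1)$ reads and $O(N)$ atoms.

\medskip\noindent\textbf{Step 4. Conclusion.}
Keep the $u_q$ fixed, and substitute these positive trees for the $\chi_q$ in the last expression of \eqref{eq:patch}, with the constant chosen to make every summand positive. The results are EML trees with $O(1)$ reads and $O(N^d)$ atoms. Since $\sum_q\chi_q\ge1$, they converge to $\cP(u)$ in $C^{s-1}(K)$. One of them therefore satisfies \eqref{eq:rate} with twice the constant.
\end{proof}

\section{Proof of Theorem \ref{thm:reads}}\label{app:reads}

\begin{proof}
Write $D=\binom{d+k}{k}$.

\medskip\noindent\textbf{Step 1. Part (a).}
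A tree $T$ with fewer than $2d$ reads reads some $x_i$ at most once. By the description of the skeleton, $T$ is then nondecreasing in $x_i$ on all of $K$, or nonincreasing in $x_i$ on all of $K$. In the first case
\[
\int_{K\cap\{x_i\le1/4\}}T\le\int_{K\cap\{1/4\le x_i\le1/2\}}T ,
\]
and in the second the same holds with $1-x_i$ in place of $x_i$. These $2d$ conditions are closed in $L^1(K)$, and $\sum_i(x_i-\frac12)^2$ violates each of them. So $2d$ reads are necessary in every $L^p$ and every $W^{k,\infty}$.

Conversely, let $f$ be continuous. Take one grid with $1/h\in\N$ and with $h$ and $\delta$ small. Its cells cover a subset of $K$ of measure $(1-2\delta)^d$. With the label $\ell$ from Lemma~\ref{lem:lookup}, choose a smooth $\Psi$ such that $|\Psi|\le\|f\|_{L^\infty}$ and $\Psi(\ell_Q)$ is a value of $f$ on $Q\cap K$. Then $\Psi\circ\ell\in\cC_{2d}$, and $\Psi\circ\ell\to f$ in $L^p$ as $h,\delta\to0$. This proves density. Finally, $\rho(1,k)\le2$ by Lemma~\ref{lem:calculus}(ii) with $u=x_1$.

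\medskip\noindent\textbf{Step 2. The lower bound for $k\ge1$.}
Fix an interior point $a$ and a skeleton shape with at most $R$ labeled leaves. By the chain rule, the $D-1$ derivatives of the tree at $a$ of orders $1,\dots,k$ are fixed polynomials in at most $(2R-1)k$ numbers. These numbers are the first $k$ derivatives of each edge function, taken at the value of its argument.

If $(2R-1)k<D-1$, these polynomials are algebraically dependent. There are finitely many labeled shapes. Multiplying the corresponding relations gives a nonzero polynomial that vanishes on the $k$-jet at $a$ of every tree with at most $R$ reads, and hence of every element of $\cC_R$. Every $k$-jet is attained by a polynomial, so $\cC_R\ne C^k(K)$. Therefore $(2\rho(d,k)-1)k\ge D-1$, which gives $\rho(d,k)\ge D/(2k)$. In particular, $\rho(d,2)\ge d^2/8$.

\medskip\noindent\textbf{Step 3. Direct upper bounds.}
The polynomials of degree at most $k$ satisfy the hypothesis of Lemma~\ref{lem:top} for all $g$ and $\varepsilon$. By Lemma~\ref{lem:families}(i),
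\[
\rho(d,k)\le(d+1)\Big(6d+4d\binom{d+k-1}{d}\Big),
\]
which gives the upper bounds in (c). For $k=0$ there are no features. All branching then comes from a bounded number of nested sums and products with at most $d+1$ terms each. Balancing them gives branching depth $O(\ln(d+1))$. This completes (c).

By Lemma~\ref{lem:families}(ii) and $\binom{d+k-1}{k}=\frac{d}{d+k}D\le\frac dkD$, we also have, for $k\ge1$,
\begin{equation}\label{eq:smalld}
\rho(d,k)\le(d+1)\Big(6d\binom{d+k-1}{k}+4d\Big)\le20\,d^3\,\frac Dk .
\end{equation}
It remains to show that $\rho(d,k)\le60k^3\cdot D/k$ for $k\ge3$. It suffices to approximate a polynomial $f$. Fix $\varepsilon>0$.

\medskip\noindent\textbf{Step 4. One grid for each group of monomials.}
For each $\alpha$ with $|\alpha|=k$, fix a factorization $x^\alpha=x^\beta x_i$ with $|\beta|=k-1$. Grouping by $\beta$, we can write
\begin{equation}\label{eq:groups}
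\sum_{|\alpha|=k}\frac{D^\alpha f(a)}{\alpha!}\,x^\alpha=\sum_{|\beta|=k-1}x^\beta L_{\beta,a}(x),
\end{equation}
where the linear forms $L_{\beta,a}$ depend continuously on $a\in K$. This polynomial has the same derivatives of order $k$ as $f$ has at $a$.

Take $n=\binom{d+k-2}{k-1}$ grids of mesh $h$, and index them by the $\beta$. For each cell $Q$, choose $a_Q\in Q\cap K$. Lemma~\ref{lem:lookup} with the features $x_1,\dots,x_d$ gives $u_\beta\in\cC_{6d}$ equal to $L_{\beta,a_Q}$ on each cell $Q$ of grid $\beta$. The function $\chi_\beta x^\beta$ is a product of $d$ nonnegative univariate functions, so it lies in $\cC_{2d}$. By Lemma~\ref{lem:calculus}(iii),
\[
g_\beta=\chi_\beta\,x^\beta u_\beta\in\cC_{10d}.
\]
Put $g=f-\sum_\beta g_\beta$.

Let $a\in K$. If grid $\beta$ is not bad at $a$, then $g_\beta=x^\beta L_{\beta,a_Q}$ near $a$, where $|a-a_Q|\le h\sqrt d$. By \eqref{eq:groups} and uniform continuity, we can fix $h$ so small that for every $a\in K$,
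\begin{equation}\label{eq:residual}
|D^\alpha(g-G_a)(a)|<\varepsilon\quad\text{for }|\alpha|=k,\qquad\text{where }G_a=\sum_{\beta\text{ bad at }a}\big(x^\beta L_{\beta,a}-g_\beta\big).
\end{equation}

\medskip\noindent\textbf{Step 5. Correcting the remainder.}
Call $P(x)=\prod_i\phi_i(x_i)$ a \emph{product} if all $\phi_i$ are $C^k$. Near $a$, each $g_\beta$ either vanishes or equals $\chi_\beta x^\beta$ times a linear form. By \eqref{eq:bad}, $G_a$ is therefore, near $a$, a sum of at most $2d$ terms $PL$ with $P$ a product and $L$ linear. Now
\[
PL=\lim_{\tau\to0}\frac{Pe^{\tau L}-P}{\tau}\quad\text{in }C^k,
\]
and $Pe^{\tau L}$ is again a product. So the $k$-jet of $G_a$ at $a$ is a limit of $k$-jets of sums of $4d$ products.

After an arbitrarily small perturbation, each factor of each product satisfies $\phi_i(a_i)\ne0$. Such a product has the same $k$-jet at $a$ as $\pm\exp\sum_ip_i(x_i)$, where $p_i$ is the Taylor polynomial of degree $k$ of $\ln|\phi_i|$ at $a_i$.

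Let $\cF$ consist of all sums of a polynomial of degree less than $k$ and $4d$ functions of the form in Lemma~\ref{lem:families}(iii). Since the inequalities in \eqref{eq:residual} are strict, $g$ and $\cF$ satisfy the hypothesis of Lemma~\ref{lem:top}. By Lemma~\ref{lem:families}, $\cF$ is $R$-selectable with
\[
R=2d+4d\binom{d+k-2}{d}+24d^2k .
\]
Lemma~\ref{lem:top} uses its own, finer grids, and its constant does not depend on $g$. Hence $f=g+\sum_\beta g_\beta$ is within $C(d,k)\,\varepsilon$ of $\cC_{R'}$, where $R'=10dn+(d+1)(R+4d)$. As $R'$ does not depend on $\varepsilon$ or $f$, we conclude that $\rho(d,k)\le R'$.

\medskip\noindent\textbf{Step 6. Conclusion.}
We have
\[
n=\frac{dk\,D}{(d+k)(d+k-1)},\qquad \binom{d+k-2}{d}=\frac{k(k-1)\,D}{(d+k)(d+k-1)} .
\]
Thus $dn\le kD$ and $d(d+1)\binom{d+k-2}{d}\le k^2D$. For $k\ge3$, we also have $6d+24d^2k\le26d^2k$ and $d^2(d+1)\le6\binom{d+3}{3}\le6D$. Therefore
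\[
R'\le(10k+4k^2+156k)\,D\le60k^2D .
\]
Together with \eqref{eq:smalld} and Step 2, this proves (b).
\end{proof}

\section{Proof of Theorem \ref{thm:uniform}}\label{app:uniform}

\begin{proof}
Throughout, $d$ is sufficiently large.

\medskip\noindent\textbf{Step 1. The test function.}
We first define two kinds of polynomials on $[-1,1]^d$.

Let $2^\nu$ be the largest power of two not exceeding $d/2$, and let $b=\lfloor d/(2\nu)\rfloor$. Name $2^\nu$ of the variables $z_A$, for $A\subset[\nu]$. Among the other indices, choose disjoint sets $Y_1,\dots,Y_\nu$ of size $b$. Put
\[
F(x)=\sum_{A\subset[\nu]}z_A\prod_{a\in A}\ \sum_{i\in Y_a}x_i .
\]
Next, let $t=\lfloor\frac18\log_2d\rfloor$ and $n=\lceil d^{3/4}\rceil$. For every injection $\iota:[t]\times[n]\to[d]$, put
\[
F_\iota(x)=\sum_{j=1}^n\prod_{a=1}^tx_{\iota(a,j)} .
\]

Choose disjoint closed axis-parallel cubes in $K$, one for each of these finitely many polynomials. Identify each cube with $[-1,1]^d$ by a coordinatewise affine map. On each cube, let $f_d$ be the corresponding polynomial truncated to $[-1,1]$. By Tietze's theorem, $f_d$ extends to a continuous function $K\to[-1,1]$.

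Let $T$ be as in the theorem. On each cube, $T$ is a continuous formula in the new coordinates with the same labeled tree. The assumption $\|f_d-T\|_{L^\infty}<1$ gives
\begin{equation}\label{eq:separate}
T(x)\ne T(x')\quad\text{whenever }f_d(x)=1\text{ and }f_d(x')=-1 .
\end{equation}

\medskip\noindent\textbf{Step 2. The bound on $R\Delta$.}
We work on the cube of $F$. Call a node \emph{large} if more than $b$ leaves lie below it. Large nodes are internal, and each level contains at most $R/b$ of them, so there are at most $R\Delta/b$. Deleting them leaves subtrees $U_1,\dots,U_r$ with at most $b$ leaves each, where $r\le R\Delta/b+1$. The outputs of these subtrees determine $T$.

Choose $i_a\in Y_a$ independently and uniformly for $a\in[\nu]$. Let $S_j$ be the set of indices of the variables at the leaves of $U_j$, and let $\kappa_j=|\{a:i_a\in S_j\}|$. Then
\[
\E\,2^{\kappa_j}=\prod_{a=1}^\nu\Big(1+\frac{|S_j\cap Y_a|}{b}\Big)\le e^{|S_j|/b}\le e .
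\]
Fix a choice with $\sum_j2^{\kappa_j}\le er$.

For $y\in\{\pm1\}^\nu$ and a unit vector $z=(z_A)$, let $x(y,z)$ be the point with these $z$-coordinates, with $x_{i_a}=y_a$, and with all other coordinates zero. As $y$ varies, $z\mapsto U_j(x(y,z))$ runs through at most $2^{\kappa_j}$ continuous functions. Suppose that $er<2^\nu$. Lemma~\ref{lem:BU} then gives a unit vector $z$ such that all these functions, for all $j$, agree at $z$ and $-z$. Hence
\[
T(x(y,z))=T(x(y,-z))\qquad\text{for every }y .
\]
On the other hand, $F(x(y,z))=\sum_Az_A\prod_{a\in A}y_a$ is odd in $z$, and its mean square over $y$ is $|z|^2=1$. So $|F(x(y,z))|\ge1$ for some $y$, which contradicts \eqref{eq:separate}. Thus $r\ge2^\nu/e>d/(4e)$, and
\[
R\Delta\ge b\Big(\frac d{4e}-1\Big)\ge c\,\frac{d^2}{\ln d}.
\]

\medskip\noindent\textbf{Step 3. Cutting the formula into pieces.}
For the other bound, put $m=t\ln d/32$, which has order $\ln^2d$. Suppose for a contradiction that $R\le md$.

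Visit the nodes from the leaves upward. Whenever at least $\sqrt d$ leaves below the current node are unassigned, mark this node and assign those leaves to it. Finally, mark the root if it is still unmarked, and assign the remaining leaves to it. Call the set of leaves assigned to a marked node its \emph{piece}. Each child passes on fewer than $\sqrt d$ unassigned leaves, so every piece has at most $2\sqrt d$ leaves. The number of marked nodes, which we now denote by $r$, is at most $m\sqrt d+1$.

The value at a marked node is determined by the variables in its piece and the values at the marked nodes strictly below it. Let $\tau(x)\in\R^r$ be the vector of values at the marked nodes. It is continuous in $x$, and one of its coordinates is $T(x)$.

\medskip\noindent\textbf{Step 4. Blocks that the pieces miss.}
We claim that there are a coloring of the marked nodes by $[t]$ and an injection $\iota:[t]\times[n]\to[d]$ such that, for every $a\in[t]$,
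\begin{equation}\label{eq:miss}
\text{no piece of color }a\text{ contains any of the variables }x_{\iota(a,1)},\dots,x_{\iota(a,n)} .
\end{equation}

At least $d/2$ variables label at most $2m$ leaves each. Split them into $t$ disjoint groups of size at least $d/(3t)$. Color the marked nodes independently and uniformly. Let $Z_a$ be the number of variables of group $a$ that occur in no piece of color $a$. A given variable of the group has this property with probability at least
\[
(1-1/t)^{2m}\ge e^{-4m/t}=d^{-1/8}.
\]
Hence $\E Z_a\ge d^{7/8}/(3t)\ge2n$.

The events for two variables are independent unless the variables occur in a common piece. Each variable of the group shares a piece with at most $4m\sqrt d$ variables, itself included. Therefore $\operatorname{Var}Z_a\le4m\sqrt d\;\E Z_a$, and Chebyshev's inequality gives
\[
\sum_{a=1}^t\Pr(Z_a<n)\le\sum_{a=1}^t\frac{16m\sqrt d}{\E Z_a}\le48\,m\,t^2d^{-3/8}<1 .
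\]
Some coloring thus has all $Z_a\ge n$, which proves the claim. We call the variables in \eqref{eq:miss} \emph{block $a$}, and we work on the cube of $F_\iota$ from now on.

\medskip\noindent\textbf{Step 5. An orbit on which all marked values agree.}
Let $g\in\{\pm1\}^t$ act on $[-1,1]^d$ by multiplying block $a$ by $g_a$. Let $G\cong(\Z/2\Z)^{t-1}$ be the subgroup defined by $\prod_ag_a=1$. Send the point $\lambda_1g^1\oplus\dots\oplus\lambda_ng^n$ of $G^{*n}$ to the point with coordinates
\[
x_{\iota(a,j)}=\lambda_j^{1/t}g^j_a ,
\]
and with all other coordinates zero. This map is continuous and $G$-equivariant. On its image $X$ we have $F_\iota=\sum_j\lambda_j=1$.

Let $V=\{(v_g)_{g\in G}\in(\R^r)^G:\sum_gv_g=0\}$, with the action $(g'v)_g=v_{gg'}$. A vector fixed by $G$ has equal components and is therefore zero. Moreover,
\[
\dim V=r(2^{t-1}-1)\le(m\sqrt d+1)\,d^{1/8}<n .
\]
The map
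\[
X\to V,\qquad x\mapsto\Big(\tau(gx)-\frac1{|G|}\sum_{g'\in G}\tau(g'x)\Big)_{g\in G},
\]
is continuous and equivariant. Composing it with $G^{*n}\to X$ and applying Lemma~\ref{lem:OV}, we find $x\in X$ such that
\begin{equation}\label{eq:orbit}
\tau(gx)=\tau(x)\qquad\text{for all }g\in G .
\end{equation}

\medskip\noindent\textbf{Step 6. Conclusion.}
Let $x'$ be obtained from $x$ by changing the sign of block $1$. Then $F_\iota(x)=1$ and $F_\iota(x')=-1$. We show by induction from the leaves that $\tau_v(x')=\tau_v(x)$ for every marked node $v$.

Let $v$ have color $a$. If $a=1$, let $g$ be the identity. Otherwise let $g\in G$ change the signs of blocks $1$ and $a$. In both cases $x'$ and $gx$ differ only in block $a$. By \eqref{eq:miss}, they agree on all variables in the piece of $v$. By the induction hypothesis and \eqref{eq:orbit}, they also give the same values at all marked nodes strictly below $v$. Hence $\tau_v(x')=\tau_v(gx)=\tau_v(x)$.

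At the root this says that $T(x')=T(x)$, which contradicts \eqref{eq:separate}. Therefore $R>md\ge c\,d\ln^2d$.
\end{proof}

\end{document}
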